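Claude

*Autonomous unpublished manuscript*

RESEARCH ARTICLE

# A Local Lemma for the Convexity of Chance Constrained Feasible Sets

When $g$ is not concave, convexity of a joint chance constraint $\mathbb P[\xi\le g(x)]\ge p$ is usually obtained from a level $p$ close to one or from a special copula. We show that a local condition can do this work. Suppose that the components of $\xi$ are convex Lipschitz functions of independent strongly log-concave sources, with continuous distribution functions, and that the components of $g$ are $\alpha$-concave. If each inequality, slightly tightened, has a risk that is small compared with the inverse of the number of inequalities sharing a source with it, then the joint probability is log-concave. The feasible set, restricted by these individual risk bounds, is thus convex at every level and for any number of inequalities. A corresponding result holds for all Gaussian copulae with bounded absolute row sums of correlations, under a tail condition on the marginals that the usual families satisfy. For stationary Gaussian sequences whose correlations decrease to zero, we prove that a risk bound independent of the horizon exists if and only if the correlations are summable. For lognormal marginals we also determine the exact exponent with which this bound decays as dependence grows.

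**Keywords:** Joint chance constraints; Convexity; Gaussian copula; Lovász local lemma; Long memory

**AMS Subject Classification:** 90C15; 60E15; 60G15; 62H05

## 1. Introduction

A separable joint chance constraint has the form
$$\varphi(x):=\mathbb P[\xi\le g(x)]\ge p, \tag{1}$$
with a decision $x\in\mathbb R^n$, a mapping $g:\mathbb R^n\to\mathbb R^m$ and a random vector $\xi$ with marginal distribution functions $F_i$. In energy management the rows of (1) correspond to time steps or network nodes, so $m$ is large. Nearby rows are strongly dependent and distant ones nearly independent.

The feasible set $M(p)$ of (1) is convex when $\xi$ is log-concave and $g$ is concave, by Prékopa's theorem [21]. Henrion and Strugarek [11, 12] allowed $\alpha$-concave mappings and much more general marginals, for large $p$ and for independent components or log-exp-concave copulae. Van Ackooij [1] extended this to $\delta$-$\gamma$-concave copulae, a class later shown to contain the Archimedean ones [3]. Further marginals and copulae are treated in [15, 23, 24]. For elliptical vectors, the spherical-radial decomposition gives convexity above a threshold on the joint level [2, 15].

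Our starting point is Theorem 4.2 of [1]. It adds explicit constraints $D=\{x:g(x)\ge b\}$, which bound the individual risks, and then obtains convexity of $M(p)\cap D$ for $p\ge\mathbb P[\xi\le b]$. For smaller $p$ this set equals $D$. For the copulae of [1], small individual risks therefore give convexity at *all* levels, with a bound that does not deteriorate with $m$. This matters for large systems, where a fixed joint level forces most individual risks to vanish. It is natural to ask which dependence structures behave in this way. For the Gaussian copula, [1] obtains only a property of the density near the upper corner, under a sign condition.

We show that locality of the dependence is enough, and that it cannot be dispensed with.

1. Let the $\xi_i$ be continuously distributed, convex, 1-Lipschitz functions of independent strongly log-concave sources, and let $g_i$ be $\alpha_i$-concave. A condition of the type found in the Lovász local lemma [9] makes $\varphi$ log-concave on $D$ (Theorem 4.1 and Corollary 4.2).
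2. Every Gaussian copula with absolute row sums of correlations at most $\Delta$ has a concavity property on an upper box whose size does not depend on $m$ (Theorem 5.6). For $\alpha$-concave mappings and marginals satisfying a compatible von Mises condition, this gives convexity of $M(p)\cap D$ at all levels (Corollary 5.8).
3. For stationary Gaussian sequences with correlations decreasing to zero, such a box exists exactly when the correlations are summable (Theorem 6.3).
4. For lognormal marginals and $g_i(x)=1/x_i$, the largest individual risk that works for all correlation matrices of overlap at most $\Delta$ (Definition 5.1) is $\Delta^{-1+o(1)}$ (Theorem 6.4).

Geometrically, these are Brunn–Minkowski inequalities for power means. The closest earlier result of that kind is due to Hosle, Kolesnikov and Livshyts [13]. It concerns exponents $\alpha\ge0$ and symmetric sets in $\mathbb R^d$ containing a ball of radius $\sqrt{(1-\alpha)(d+1)/2}$. The recently announced logarithmic Brunn–Minkowski inequality [18] removes the ball. Neither covers one-sided constraints or $\alpha<0$.

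Our proof uses a variational formula for second derivatives, as in [4, 7], and combines it with a boundary estimate, as in [13, 14]. Deriving boundary estimates by optimal transport is an idea of Maggi and Villani [17]. The new ingredient is an estimate whose constant involves only a *conditional* probability of slack. It can be applied to each source separately, so neither $m$ nor the joint level enters.

The paper is organized as follows. Section 2 fixes notation. Section 3 converts slack into concavity. The local lemma is proved in section 4, and the Gaussian copula is treated in section 5. Section 6 contains the converse results and section 7 an application. We end with conclusions and perspectives.

## 2. Notations and Generalized Concavity

Operations and inequalities on vectors act componentwise. We write $\Phi$ for the standard normal distribution function and $\bar\Phi=1-\Phi$. For a correlation matrix $R$, possibly singular, $\Phi_R$ is the distribution function of $\mathcal N(0,R)$ and $C_R$ its copula. For a matrix $A$, $|A|$ is its entrywise absolute value and $\|A\|_\infty=\max_i\sum_j|A_{ij}|$.

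For $\alpha\in\mathbb R$, a function $g\ge0$ is $\alpha$-concave if $\{g>0\}$ is convex and $(g^\alpha-1)/\alpha$ is concave on it. This expression is read as $\log g$ for $\alpha=0$.

**Definition 2.1:** Let $\theta\in(0,1]$ and $\varepsilon\in(0,1)$. A copula $C$ is *$\theta$-$\varepsilon$-tail concave* if $w\mapsto C(1-w^{1/\theta})$ is log-concave on $[0,\varepsilon^\theta]^m$.

Log-exp-concave copulae have this property for all $\theta$ and $\varepsilon$, by [1, Lemma 3.5].

We call a law on $\mathbb R^d$ *strongly log-concave* if it has a density $e^{-U}$ with $U$ smooth and $\nabla^2U\succeq I$.

**Definition 2.2:** The vector $\xi$ follows a *source model* if $\xi_i=G_i(\zeta)$, where

- $\zeta\in\mathbb R^d$ is strongly log-concave,
- $G_i$ is convex, 1-Lipschitz and depends only on the coordinates in a set $J_i$,
- each $\xi_i$ has a continuous distribution function.

We then write $F$ for the joint distribution function of $\xi$ and set
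$$I_k=\{i:k\in J_i\},\qquad N_i=\{j:J_j\cap J_i\ne\emptyset\}.$$
For $\delta\in\mathbb R^m$, the vector $\delta^{(k)}$ agrees with $\delta$ on $I_k$ and vanishes elsewhere.

Let $\mathcal T$ denote the quadratic Wasserstein distance and $\operatorname{Ent}(\cdot|\mu)$ the relative entropy. We use three known results, in which $\mu=e^{-H}dy$ is strongly log-concave.

**(T1)** Let $f\in C_c^\infty$ and $f_1$ be probability densities, with $f_1$ bounded and compactly supported. Let $T$ be the quadratic optimal transport map from $f$ to $f_1$. Then ([6]; see also [22])
$$\int f\log f\le\int f_1\log f_1-\int\nabla f(y)\cdot(T(y)-y)\,dy .$$

**(T2)** Talagrand's inequality $\mathcal T(\pi,\mu)^2\le2\operatorname{Ent}(\pi|\mu)$ holds for every probability measure $\pi$ ([19]).

**(T3)** Let $\mathcal Lu=\operatorname{tr}\nabla^2u-\nabla H\cdot\nabla u$. The functions $\mathcal Lu$, $u\in C_c^\infty$, are dense among the functions of mean zero in $L^2(\mu)$. With $V=\nabla u$ one has ([7])
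$$\int(\mathcal Lu)^2d\mu=\int\Big(\sum_k|\nabla V_k|^2+V^{\mathsf T}\nabla^2H\,V\Big)d\mu .$$

## 3. Slack and Generalized Concavity

Throughout this section $\xi$ follows a source model. The coordinates of $\zeta$ need not be independent.

### 3.1. Estimates for a smoothed distribution function

In this subsection the $G_i$ are smooth. For $\beta>0$ and $z\in\mathbb R^m$ define
$$W_i(y)=e^{\beta(G_i(y)-z_i)},\qquad F_\beta(z)=\mathbb E\exp\Big(-\sum_iW_i(\zeta)\Big).$$
Let $H=U+\sum_iW_i+\log F_\beta(z)$. Then $\mu=e^{-H}dy$ is a strongly log-concave probability measure. It is a smooth version of the law of $\zeta$ given $\xi\le z$, and $\beta W_i\,\mu$ plays the role of the surface measure on the $i$-th face.

**Lemma 3.1:** *Let $\delta\in\mathbb R_+^m$ and $\Lambda=\log F_\beta(z)-\log F_\beta(z-\delta)$. For all $w\in C_c^\infty(\mathbb R^d)$,*
$$\sum_i\delta_i\int\beta W_i\,w^2\,d\mu\le(1+\Lambda)\int(w^2+|\nabla w|^2)\,d\mu. \tag{2}$$

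**Proof:** We may assume that $\pi=w^2\mu$ is a probability measure. Let $K$ be the left-hand side of (2) and $\Gamma^2=\int|\nabla w|^2d\mu$. Put $Q=\sum_i(e^{\beta\delta_i}-1)W_i\ge0$, so that $\int e^{-Q}d\mu=e^{-\Lambda}$. For $r>0$ choose $\Lambda_r$ such that $\nu=e^{\Lambda_r-Q}\mathbf 1_{\{|y|\le r\}}\mu$ is a probability measure. Then $\Lambda_r\to\Lambda$ as $r\to\infty$, and
$$\operatorname{Ent}(\nu|\mu)=\Lambda_r-\int Q\,d\nu\le\Lambda_r. \tag{3}$$

Let $T$ be the optimal map from $\pi$ to $\nu$ and $s=\mathcal T(\pi,\nu)$. Apply (T1) to $f=w^2e^{-H}$, whose gradient is $(2w\nabla w-w^2\nabla H)e^{-H}$. With the Cauchy–Schwarz inequality this gives
$$\operatorname{Ent}(\pi|\mu)+\int\big[H(T(y))-H(y)-\nabla H(y)\cdot(T(y)-y)\big]d\pi\le\operatorname{Ent}(\nu|\mu)+2\Gamma s. \tag{4}$$
The function $U$ contributes at least $|T(y)-y|^2/2$ to the bracket. Write $a=W_i(y)$ and $a'=W_i(T(y))$. Since $G_i$ is convex, $W_i$ contributes at least
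$$a'-a-a\log(a'/a)\ge\beta\delta_ia-(e^{\beta\delta_i}-1)a',$$
where we used $\log u\le u-1$ at $u=e^{\beta\delta_i}a'/a$. Sum over $i$ and integrate. The term $\int Q\,d\nu$ cancels against the one in (3), and (4) yields
$$K+\operatorname{Ent}(\pi|\mu)+s^2/2\le\Lambda_r+2\Gamma s. \tag{5}$$

Let $\omega=\sqrt{2\Lambda_r}$. By (T2), (3) and the triangle inequality, $s\le\sqrt{2\operatorname{Ent}(\pi|\mu)}+\omega$. We distinguish two cases.

1. If $s\ge\omega$, then $\operatorname{Ent}(\pi|\mu)\ge(s-\omega)^2/2$, and (5) gives
$$K\le(2\Gamma+\omega)s-s^2\le(\Gamma+\omega/2)^2\le(1+\omega^2/4)(1+\Gamma^2).$$
2. If $s<\omega$, use $2\Gamma s\le(1+s^2/2)(1+\Gamma^2)$ in (5). This gives $K\le1+\Lambda_r+(1+s^2/2)\Gamma^2$.

In both cases $K\le(1+\Lambda_r)(1+\Gamma^2)$. Let $r\to\infty$. $\square$

**Lemma 3.2:** *Let $\delta\in\mathbb R^m_+$ and $\Lambda\ge0$ satisfy $F_\beta(z-\delta^{(k)})\ge e^{-\Lambda}F_\beta(z)$ for all $k$. Then for all $a\in\mathbb R^m$,*
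$$a^{\mathsf T}\nabla^2\log F_\beta(z)\,a\le-\sum_i\frac{\delta_i\,a_i^2}{1+\Lambda+\delta_i/\beta}\,\partial_i\log F_\beta(z).$$

**Proof:** The functions $W_i^je^{-W_i}$ are bounded for each $j$, so we may differentiate under the expectation. With $\psi=\sum_i\beta a_iW_i\in L^2(\mu)$ we get
$$\partial_i\log F_\beta=\int\beta W_i\,d\mu,\qquad a^{\mathsf T}\nabla^2\log F_\beta\,a=\operatorname{Var}_\mu\psi-\sum_i\beta^2a_i^2\int W_i\,d\mu .$$
Let $u\in C_c^\infty$, $V=\nabla u$ and $e(u)=\int(\psi-\int\psi\,d\mu+\mathcal Lu)^2d\mu$. Integration by parts gives
$$\operatorname{Var}_\mu\psi=e(u)+2\int\nabla\psi\cdot V\,d\mu-\int(\mathcal Lu)^2d\mu .$$
We have $\nabla\psi=\sum_i\beta^2a_iW_i\nabla G_i$ and $\nabla^2H\succeq I+\sum_i\beta^2W_i\nabla G_i\nabla G_i^{\mathsf T}$. Writing $v_i=\nabla G_i\cdot V$, we obtain from (T3)
$$e(u)-a^{\mathsf T}\nabla^2\log F_\beta\,a\ge\sum_k\int(V_k^2+|\nabla V_k|^2)\,d\mu+\sum_i\int\beta^2W_i(a_i-v_i)^2d\mu. \tag{6}$$

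For each $k$, apply Lemma 3.1 to $w=V_k$ and the vector $\delta^{(k)}$. With $\kappa_i=\delta_i/(1+\Lambda)$, the first sum in (6) is at least
$$\sum_i\kappa_i\int\beta W_i\sum_{k\in J_i}V_k^2\,d\mu\ge\sum_i\kappa_i\int\beta W_i\,v_i^2\,d\mu ,$$
because $\nabla G_i$ has norm at most one and is supported on $J_i$. Moreover
$$\kappa_iv_i^2+\beta(a_i-v_i)^2\ge\frac{\beta\kappa_i}{\beta+\kappa_i}\,a_i^2=\frac{\delta_i\,a_i^2}{1+\Lambda+\delta_i/\beta}.$$
By (T3), $e(u)$ can be made arbitrarily small, which proves the claim. $\square$

### 3.2. Concavity along curves

We now drop the smoothness of the $G_i$. By Prékopa's theorem, $\log F$ is concave along segments. The next result shows that it remains concave along curves that bend by an amount proportional to the available slack.

**Proposition 3.3:** *Let $z:[0,1]\to\mathbb R^m$ be $C^2$, let $\delta:[0,1]\to\mathbb R_+^m$ be continuous and let $\Lambda>0$. Assume that for all $t$, $k$ and $i$,*
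$$F\big(z(t)-\delta^{(k)}(t)\big)>e^{-\Lambda}F(z(t)),\qquad z_i''(t)\le\frac{\delta_i(t)}{1+\Lambda}\,z_i'(t)^2 .$$
*Then $t\mapsto\log F(z(t))$ is concave.*

**Proof:** The first assumption implies $F(z(t))>0$. Replace each $G_i$ by a mollification $G_i^\beta$ at uniform distance at most $1/\beta$. This preserves convexity, the Lipschitz bound and the sets $J_i$. The corresponding $F_\beta$ is the distribution function of $G^\beta(\zeta)+\Theta/\beta$, where $\Theta$ is an independent vector of independent standard Gumbel variables. Since $F$ is continuous, $F_\beta\to F$ uniformly as $\beta\to\infty$.

By compactness there is $\Lambda'\in[0,\Lambda)$ such that, for large $\beta$, Lemma 3.2 applies with $\Lambda'$ at every point of the curve. For large $\beta$ we also have $\Lambda'+\delta_i(t)/\beta\le\Lambda$ for all $i$ and $t$. As $\partial_i\log F_\beta\ge0$,
$$\frac{d^2}{dt^2}\log F_\beta(z(t))\le\sum_i\Big(z_i''-\frac{\delta_i\,(z_i')^2}{1+\Lambda}\Big)\partial_i\log F_\beta(z(t))\le0 .$$
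Concavity passes to the limit. $\square$

## 4. Convexity of the Feasible Set at All Levels

With independent sources, the slack required in Proposition 3.3 follows from a condition on the marginals alone.

**Theorem 4.1:** *Let $\xi$ follow a source model in which $\zeta$ has independent coordinates. Let $b\in\mathbb R^m$ and $\kappa\in(0,\infty)^m$ satisfy*
$$\sum_{j\in N_i}\mathbb P[\xi_j>b_j-2\kappa_j]\le\frac14,\qquad i=1,\dots,m. \tag{7}$$
*Let $D\subseteq\mathbb R^n$ be a convex set on which $g\ge b$ and each $e^{-\kappa_ig_i}$ is convex. Then $\varphi$ is positive and log-concave on $D$. In particular $M(p)\cap D$ is convex for every $p$.*

**Proof:** Fix $z\ge b$. Let $B_j=\{\xi_j>z_j-2\kappa_j\}$, and let $\Omega_S=\{\xi_j\le z_j,\ j\in S\}$ for $S\subseteq\{1,\dots,m\}$. We claim that
$$\mathbb P[\Omega_S]>0\quad\text{and}\quad\mathbb P[B_i\,|\,\Omega_S]\le2\,\mathbb P[B_i]\ \text{ for all }i. \tag{8}$$
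This is the induction on $|S|$ from the local lemma [9, 10], and it is trivial for $S=\emptyset$. Fix $i$ and put $S'=S\setminus N_i$, so that $B_i$ is independent of $\Omega_{S'}$. If $S'\ne S$, the induction hypothesis and (7) give
$$\mathbb P[\Omega_S\,|\,\Omega_{S'}]\ge1-\sum_{j\in S\cap N_i}\mathbb P[B_j\,|\,\Omega_{S'}]\ge\frac12 .$$
Choosing $i\in S$ shows that $\mathbb P[\Omega_S]>0$. For every $i$ we thus have $\mathbb P[\Omega_{S'}]\le2\,\mathbb P[\Omega_S]$. Hence
$$\mathbb P[B_i\cap\Omega_S]\le\mathbb P[B_i]\,\mathbb P[\Omega_{S'}]\le2\,\mathbb P[B_i]\,\mathbb P[\Omega_S],$$
which proves (8).

Since $I_k\subseteq N_i$ whenever $i\in I_k$, (7) and (8) give $F(z-2\kappa^{(k)})\ge F(z)/2>e^{-1}F(z)$ for all $k$. We may therefore use Proposition 3.3 with $\delta=2\kappa$ and $\Lambda=1$ on $\{z\ge b\}$.

If $w_i(t)>0$ is affine, then $z_i=-\kappa_i^{-1}\log w_i$ satisfies $z_i''=\kappa_i(z_i')^2$. So $w\mapsto\log F(-\kappa^{-1}\log w)$ is concave on $\prod_i(0,e^{-\kappa_ib_i}]$. It is also nonincreasing. Composing it with the convex functions $w_i=e^{-\kappa_ig_i(x)}$ completes the proof. $\square$

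**Corollary 4.2:** *Let $\xi$ be as in Theorem 4.1 and let $g_i$ be $\alpha_i$-concave with $\alpha_i<1$. Let $b>0$ satisfy (7) with $\kappa_j=(1-\alpha_j)/b_j$. Then $D=\{x:g(x)\ge b\}$ is convex and $\varphi$ is log-concave on $D$.*

**Proof:** Convexity of $D$ follows from $\alpha_i$-concavity. Let $t(v)$ be the inverse of $t\mapsto(t^{\alpha_i}-1)/\alpha_i$. Then $t''=(1-\alpha_i)(t')^2/t\le\kappa_i(t')^2$ where $t\ge b_i$. So $v\mapsto e^{-\kappa_it(v)}$ is convex and decreasing there, and $e^{-\kappa_ig_i}$ is convex on $D$. $\square$

**Example 4.3** Let $\xi=A\zeta$ with $\zeta$ standard normal and rows of unit length. Suppose that $|N_i|\le N$, $\alpha_i=\alpha$ and $b_i=b$ for all $i$. Condition (7) holds if $\bar\Phi(b-2(1-\alpha)/b)\le1/(4N)$. The normal hazard rate is at most $2b$ on $(-\infty,b]$ when $b\ge1$. It therefore suffices that
$$\bar\Phi(b)\le\frac{e^{-4(1-\alpha)}}{8N}.$$
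For $\alpha=-1$, direct evaluation of (7) shows that $b=3$ works for $N=5$ and $b=3.5$ works for $N=25$. These values hold for every $m$ and for arbitrarily strong correlations between neighbours.

**Example 4.4** Let $\xi_i=\sum_ka_{ik}e^{\sigma\zeta_k}$ be sums of lognormal variables, with $\zeta$ standard normal, $\sigma>0$ and nonzero rows $a_{i\cdot}\ge0$. Let the $g_i$ be $\alpha$-concave with $\alpha<0$. The variables $\sigma^{-1}\log\xi_i$ form a source model. Apply Theorem 4.1 to them and to $\sigma^{-1}\log g_i$, with $\kappa_i=|\alpha|\sigma$. We find that $\varphi$ is log-concave on $\{g\ge b\}$ provided that $\sum_{j\in N_i}\mathbb P[\xi_j>b_je^{-2|\alpha|\sigma^2}]\le1/4$ for all $i$. The copula of $\xi$ never has to be computed.

## 5. The Gaussian Copula

Two things are still missing. In autoregressive models no two components are independent, so $N_i$ contains every index. Moreover, marginals with power tails require a slack that grows with $z_i$. We deal with both for the Gaussian copula. In this section $X\sim\mathcal N(0,R)$.

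### 5.1. Local correlation matrices

**Definition 5.1:** Let $\Delta,\sigma\ge1$. The matrix $R$ is *$(\Delta,\sigma)$-local* if $\|R\|_\infty\le\Delta$ and $R\preceq AA^{\mathsf T}$ for some matrix $A$ with rows of length at most $\sigma$ and $\||A||A|^{\mathsf T}\|_\infty\le\Delta$. It has *overlap at most $\Delta$* if $R=AA^{\mathsf T}$ for some $A$ with $\||A||A|^{\mathsf T}\|_\infty\le\Delta$.

A matrix of overlap at most $\Delta$ is $(\Delta,1)$-local. If $R=AA^{\mathsf T}$ with nonnegative loadings $A$, its overlap is at most $\|R\|_\infty$.

**Lemma 5.2:** *For every $\Delta\ge1$ and $\sigma>1$ there is $\Delta'$ such that all correlation matrices with $\|R\|_\infty\le\Delta$, of any size, are $(\Delta',\sigma)$-local.*

**Proof:** Choose a polynomial $P(s)=\sum_jc_js^j$ with $\sqrt s\le P(s)\le\sqrt{s+\sigma^2-1}$ on $[0,\Delta]$. This interval contains the spectrum of $R$. The symmetric matrix $A=P(R)$ satisfies $R\preceq A^2\preceq R+(\sigma^2-1)I$ and $\|A\|_\infty\le\sum_j|c_j|\Delta^j$. Take $\Delta'=\max\{\Delta,(\sum_j|c_j|\Delta^j)^2\}$. $\square$

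The next lemma uses Maurey's sampling argument [20] to build sources that each affect few rows. These sources are dependent, which section 3 allows.

**Lemma 5.3:** *Let $R$ be nonsingular and $(\Delta,\sigma)$-local, and let $N\ge1$ be an integer. Then $X$ has the law of $B\zeta$, where $\zeta$ is a strongly log-concave Gaussian vector, each column of $B$ has at most $N$ nonzero entries, and each row of $B$ has squared length at most $\sigma^2+\Delta/N$.*

**Proof:** Let $a$ be a nonzero column of $A$. Consider the random vector equal to $\|a\|_1\operatorname{sign}(a_i)e_i$ with probability $|a_i|/\|a\|_1$, and let $Y$ be the average of $N$ independent copies. Then $\mathbb EY=a$, so that
$$aa^{\mathsf T}\preceq\mathbb E[YY^{\mathsf T}],\qquad\mathbb EY_i^2\le a_i^2+\|a\|_1|a_i|/N .$$
The vector $Y$ takes finitely many values $y$, each with at most $N$ nonzero entries. Let $B$ have the columns $\sqrt{\mathbb P[Y=y]}\,y$, for all $a$ and $y$. Summing over $a$ gives $R\preceq BB^{\mathsf T}$ and the bound on the rows.

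In particular $BB^{\mathsf T}$ is invertible. Put $B^+=B^{\mathsf T}(BB^{\mathsf T})^{-1}$ and
$$\Sigma=B^+R(B^+)^{\mathsf T}+I-B^+B .$$
The first term is positive definite on the range of $B^{\mathsf T}$ and is dominated by the orthogonal projection $B^+B$ onto that range. Thus $0\prec\Sigma\preceq I$ and $B\Sigma B^{\mathsf T}=R$. Take $\zeta\sim\mathcal N(0,\Sigma)$. $\square$

### 5.2. Estimates with the Gaussian distribution function

The following lemma takes the place of (8).

**Lemma 5.4:** *Let $R$ be nonsingular with $\|R\|_\infty\le\Delta$, and let $\tau>0$ satisfy $q:=e^{-\tau^2/2}\le1/(8\Delta)$. If $z_j\ge1+\tau$ for all $j$, then $\mathbb P[X_i>1+\tau\,|\,X\le z]\le q$ for all $i$.*

**Proof:** Let $S(z)=\nabla\log\Phi_R(z)\ge0$ and $a(z)=-RS(z)$. Since $\Phi_R$ is log-concave,
$$\mathbb E[e^{sX_i}\,|\,X\le z]=e^{s^2/2}\,\frac{\Phi_R(z-sRe_i)}{\Phi_R(z)}\le e^{s^2/2+sa_i(z)} .$$
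Markov's inequality with $s=\tau$ gives
$$\mathbb P[X_i>a_i(z)+\tau\,|\,X\le z]\le q. \tag{9}$$
It thus suffices to show that $\bar a(z):=\max_ia_i(z)\le1/2$ throughout the region $z\ge1+\tau$.

Suppose that $\bar a(z)\le1/2$ at some point of this region. Then $z_i-1/2\ge a_i(z)+\tau$, and concavity and (9) give
$$S_i(z)\le2\log\frac{\Phi_R(z)}{\Phi_R(z-e_i/2)}\le-2\log(1-q)\le\frac{16}7q .$$
Hence $\bar a(z)\le16\Delta q/7\le2/7$. The continuous function $\bar a$ therefore takes no value in $(2/7,1/2]$ on the region, which is connected. It tends to zero when all $z_i\to\infty$, because $S_i(z)\le\Phi'(z_i)/\Phi_R(z)$. So $\bar a\le2/7$ on the whole region. $\square$

**Proposition 5.5:** *Let $R$ be $(\Delta,\sigma)$-local, let $\eta\in(0,1)$ and set $b_0=1+\sqrt{2\log(8\Delta/\eta^2)}$. Let $z:[0,1]\to[b_0,\infty)^m$ be a $C^2$ curve with*
$$z_i''\le\frac{1-\eta}{\sigma^2}\,(z_i-b_0)\,(z_i')^2,\qquad i=1,\dots,m. \tag{10}$$
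*Then $t\mapsto\log\Phi_R(z(t))$ is concave.*

**Proof:** Assume first that $R$ is nonsingular. Let $N=\lceil2\Delta/\eta\rceil\le3\Delta/\eta$ and $L^2=\sigma^2(1+\eta/2)$. By Lemma 5.3, $X/L$ follows a source model with $|I_k|\le N$. Lemma 5.4 with $q=\eta^2/(8\Delta)$ gives
$$\mathbb P[X_i\le b_0\ \text{for all }i\in I_k\,|\,X\le z(t)]\ge1-Nq\ge1-3\eta/8>e^{-\eta/2}.$$
Apply Proposition 3.3 to the curve $z/L$, with $\delta=(z-b_0)/L$ and $\Lambda=\eta/2$. Its second assumption reads
$$z_i''\le\sigma^{-2}(1+\eta/2)^{-2}(z_i-b_0)(z_i')^2,$$
and this follows from (10).

In general, $(1-s)R+sI$ is nonsingular for $s\in(0,1)$. It is $(\Delta,\sigma)$-local, with the matrix $[\sqrt{1-s}\,A,\ \sqrt s\,I]$. Let $s\to0$. $\square$

### 5.3. Tail concavity and convexity of the feasible set

**Theorem 5.6:** *For every $\theta\in(0,1)$ and $\Delta\ge1$ there is $\varepsilon(\theta,\Delta)>0$ such that $C_R$ is $\theta$-$\varepsilon$-tail concave for every $m$ and every $m\times m$ correlation matrix with $\|R\|_\infty\le\Delta$. For matrices of overlap at most $\Delta$ one may take, for any $\eta\in(0,1-\theta)$,*
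$$\varepsilon=\bar\Phi\Big(\frac{1-\eta}{1-\eta-\theta}\Big(1+\sqrt{2\log(8\Delta/\eta^2)}\Big)\Big). \tag{11}$$

**Proof:** In the general case, choose $\eta\in(0,1)$ and $\sigma>1$ with $c:=(1-\eta)/\sigma^2>\theta$, and replace $\Delta$ by the constant of Lemma 5.2. For matrices of overlap at most $\Delta$, take $\sigma=1$ and $c=1-\eta$. Let $b=cb_0/(c-\theta)$ and $\varepsilon=\bar\Phi(b)$.

Consider a segment $w(t)$ in $(0,\varepsilon^\theta]^m$, and define $z_i(t)\ge b$ by $w_i=\bar\Phi(z_i)^\theta$. Differentiating twice and using $\Phi'(z)/\bar\Phi(z)\ge z$, we find
$$z_i''=\Big(z_i-(1-\theta)\frac{\Phi'(z_i)}{\bar\Phi(z_i)}\Big)(z_i')^2\le\theta z_i(z_i')^2\le c\,(z_i-b_0)(z_i')^2 .$$
By Proposition 5.5, $C_R(1-w(t)^{1/\theta})=\Phi_R(z(t))$ is log-concave in $t$. Continuity extends this to the closed box. $\square$

**Remark 5.1:** The value $\theta=1$ must be excluded. Take $m=2$ and a correlation in $(0,1)$, and write $C_R(1-s,1-s)=1-2s+J(s)$. It is classical that $J(s)/s\to0$ and $J(s)/s^2\to\infty$ as $s\downarrow0$. Hence $-\log C_R(1-s,1-s)$ has slope $2$ at the origin and lies below $2s$ nearby, so it is not convex. In particular this copula is not log-exp-concave, even near the upper corner.

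Next we identify the marginals to which Theorem 5.6 applies. Let $F_i$ be continuous with upper endpoint $t_\infty\in(0,\infty]$ and a positive $C^1$ density on a left neighbourhood of $t_\infty$. It satisfies the *von Mises condition with index $\chi\in\mathbb R$* if $h=(1-F_i)/F_i'$ has $h'(t)\to\chi$ as $t\uparrow t_\infty$.

**Lemma 5.7:** *Let $F_i$ satisfy the von Mises condition with index $\chi$, and let $\alpha\le1$ and $\theta>0$. Assume that*
$$\theta+\alpha\chi>0\ \text{ if }t_\infty=\infty,\qquad\theta+\chi>0\ \text{ if }t_\infty<\infty. \tag{12}$$
*Then there is $t_i^*\in(0,t_\infty)$ such that $(1-F_i(g_i))^\theta$ is convex on $\{g_i\ge t_i^*\}$ for every $\alpha$-concave $g_i$. For $\alpha=1$ and concave $g_i$, the sign restrictions on $g_i$, $t_i^*$ and $t_\infty$ can be dropped.*

**Proof:** Regard $w=(1-F_i(t))^\theta$ as a function of $v=(t^\alpha-1)/\alpha$. Then $dw/dv=-\theta t^{1-\alpha}w/h$. This derivative is nondecreasing wherever
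$$\theta+h'(t)-(1-\alpha)h(t)/t\ge0,$$
with the last term absent for $\alpha=1$. If $t_\infty=\infty$, then $h(t)/t\to\chi$. If $t_\infty<\infty$, then $h$ has a limit at $t_\infty$, and this limit is zero because $1/h$ is not integrable there. By (12), the displayed condition holds near $t_\infty$ in both cases.

So $w$ is eventually a convex nonincreasing function of $v$. It remains so when continued by zero beyond a finite endpoint. Composing with the concave function $(g_i^\alpha-1)/\alpha$ proves the claim. $\square$

Normal, lognormal, gamma and Weibull laws have $\chi=0$, so every $\theta>0$ and $\alpha\le1$ are allowed. Pareto and Student laws with tail index $\nu$ have $\chi=1/\nu$, and some $\theta<1$ is allowed when $\nu>-\alpha$. Beta laws with $1-F_i(t)$ of order $(t_\infty-t)^\nu$ have $\chi=-1/\nu$, and some $\theta<1$ is allowed when $\nu>1$.

**Corollary 5.8:** *Let $\xi$ have copula $C_R$ with $\|R\|_\infty\le\Delta$, and let $g_i$ be $\alpha_i$-concave. Assume that all pairs $(F_i,\alpha_i)$ satisfy the assumptions of Lemma 5.7 with a common $\theta\in(0,1)$. Choose $b_i\ge t_i^*$ with $1-F_i(b_i)\le\varepsilon$, where $\varepsilon$ is given by Theorem 5.6. Then $\varphi$ is log-concave on the convex set $D=\{x:g(x)\ge b\}$, and $M(p)\cap D$ is convex for every $p$.*

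**Proof:** On $D$ the functions $w_i=(1-F_i(g_i))^\theta$ are convex and at most $\varepsilon^\theta$. We have $\log\varphi=\log C_R(1-w^{1/\theta})$, which is concave and nonincreasing in $w$. $\square$

**Remark 5.2:** As in [1], $M(p)\subseteq D$ for $p>\max_iF_i(b_i)$. At such levels the additional constraints are redundant and $M(p)$ itself is convex.

## 6. A Characterization of Stationary Gaussian Copulae and Tightness

We now show that some restriction on the dependence is necessary. When many variables share a common factor, the cheapest way to keep them all below a level is to lower that factor. This is the entropic repulsion effect studied in [5, 8]. It makes the log-probability vary too slowly with the level for convexity to hold.

**Lemma 6.1:** *Let $(X_1,\dots,X_m,Y)$ be centered Gaussian with $\operatorname{Cov}(X_i,Y)\ge1$ for all $i$. Put $\ell(t)=-\log\mathbb P[\max_iX_i\le t]$. If $b,u>0$ and $\ell(b+u)\le\ell(b)/4$, then $\ell(b)\le2u^2\operatorname{Var}Y$.*

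**Proof:** Let $c_i=\operatorname{Cov}(X_i,Y)$ and $v=\operatorname{Var}Y$. A Gaussian change of measure and the Cauchy–Schwarz inequality give
$$e^{-\ell(b+u)}\le\mathbb P[X-uc\le b]=\mathbb E\big[\mathbf 1_{\{X\le b\}}e^{-uY-u^2v/2}\big]\le e^{-\ell(b)/2+u^2v/2}.$$
Thus $\ell(b)/2-u^2v/2\le\ell(b+u)\le\ell(b)/4$. Since $b>0$, $\ell(b)$ is finite and the claim follows. $\square$

**Lemma 6.2:** *Let $\psi$ be continuous on $(0,x_0]$ with $\psi(0+)=0$. If $(x,y)\mapsto\psi(x)+\psi(y)$ is quasi-convex, then $\psi(x_0/4)\le\psi(x_0)/4$.*

**Proof:** Comparing $(x,y)$ and $(y,x)$ with their midpoint gives $2\psi((x+y)/2)\le\psi(x)+\psi(y)$. Letting $y\downarrow0$ gives $\psi(x/2)\le\psi(x)/2$. Apply this twice. $\square$

**Theorem 6.3:** *Let $(X_i)_{i\ge1}$ be a stationary Gaussian sequence of standard normal variables whose correlations $\rho_k=\mathbb E[X_1X_{1+k}]$ are nonincreasing and tend to zero. The following are equivalent.*

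1. *$\sum_k\rho_k<\infty$.*
2. *For every $\theta\in(0,1)$ there is $\varepsilon>0$ such that the copula of $(X_1,\dots,X_m)$ is $\theta$-$\varepsilon$-tail concave for all $m$.*
3. *There is $b>0$ such that, for all $m$ and all $p$, the following set is convex:*
$$\{x\in(0,1/b]^m:\ \mathbb P[X_i\le1/x_i,\ i=1,\dots,m]\ge p\}.$$

**Proof:** Theorem 5.6 shows that 1 implies 2. To see that 2 implies 3, use Lemma 5.7 with $\chi=0$ and $\alpha=-1$, and argue as in Corollary 5.8.

Now assume 3 and suppose that $s_m=\sum_{k=0}^{m-1}\rho_k\to\infty$. Let $\ell_m(t)=-\log\mathbb P[\max_{i\le m}X_i\le t]$. We derive incompatible bounds on $\ell_m(b)$.

*Upper bound.* Take $r>m$ and use 3 in dimension $r+m$. Set the first $m$ coordinates equal to $x$, the last $m$ equal to $y$, and the others equal to a constant. The resulting probability is quasi-concave in $(x,y)\in(0,1/b]^2$. Let the constant tend to zero and then let $r\to\infty$. The two blocks become independent, and quasi-concavity is preserved under pointwise limits. Hence $\ell_m(1/x)+\ell_m(1/y)$ is quasi-convex, and Lemma 6.2 gives $\ell_m(4b)\le\ell_m(b)/4$.

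Let $Y=s_m^{-1}\sum_{j\le m}X_j$. Since $\rho$ is nonincreasing, $\operatorname{Cov}(X_i,Y)\ge1$ for $i\le m$. Also $\operatorname{Var}Y\le2m/s_m$. Lemma 6.1 with $u=3b$ gives
$$\ell_m(b)\le36\,b^2\,m/s_m. \tag{13}$$

*Lower bound.* Fix $L$, let $m=KL$, and split $\{1,\dots,m\}$ into $K$ consecutive blocks of length $L$. Let $\Psi$ be the average of the $K$ block maxima. Its mean is $a_L=\mathbb E\max_{i\le L}X_i$. Since $\rho_k\to0$, Sudakov's inequality [16] gives $a_L\to\infty$. Take $L$ so large that $a_L>13b$.

The variable $\Psi$ is the maximum of the Gaussian variables $K^{-1}\sum_jX_{i_j}$, where $i_j$ ranges over block $j$. Indices in blocks that are $l+1$ apart differ by at least $lL$. Each of these variables therefore has variance at most
$$\frac1K\Big(3+2\sum_{l=1}^{K-2}\rho_{lL}\Big)\le\frac{3L+2s_m}{m},$$
where we used $L\rho_{lL}\le\sum_{k=(l-1)L}^{lL-1}\rho_k$. A maximum of centered Gaussian variables with variances at most $v$ falls $u$ below its mean with probability at most $e^{-u^2/(2v)}$ (Gaussian concentration, [16]). Consequently
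$$\ell_m(b)\ge-\log\mathbb P[\Psi\le b]\ge\frac{(a_L-b)^2\,m}{2(3L+2s_m)}.$$
Letting $K\to\infty$ gives $\liminf\ell_m(b)s_m/m\ge(a_L-b)^2/4>36b^2$. This contradicts (13). $\square$

The same two lemmas show that the dependence on $\Delta$ in (11) has the right exponent as $\theta,\eta\to0$. Take $\xi=e^X$ with $X\sim\mathcal N(0,R)$, and $g_i(x)=1/x_i$ on $(0,\infty)^m$. Call $\varepsilon\in(0,1/2)$ *admissible for $\Delta$* if
$$\{x\in(0,\infty)^m:\ \varphi(x)\ge p,\ \ \mathbb P[\xi_i>g_i(x)]\le\varepsilon\ \text{for all }i\}$$
is convex for all $m$, all $p$ and all $R$ of overlap at most $\Delta$. Let $\varepsilon^*(\Delta)$ be the supremum of the admissible values.

**Theorem 6.4:** *In this lognormal model, $\varepsilon^*(\Delta)=\Delta^{-1+o(1)}$ as $\Delta\to\infty$.*

**Proof:** The lognormal law has $\chi=0$. For fixed small $\theta$ and $\eta$, Corollary 5.8 shows that (11) is admissible once $\Delta$ is large. Its logarithm is asymptotic to $-\big(\frac{1-\eta}{1-\eta-\theta}\big)^2\log\Delta$. Letting $\theta,\eta\to0$ gives $\varepsilon^*(\Delta)\ge\Delta^{-1-o(1)}$.

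Conversely, let $\varepsilon=\bar\Phi(b)$ be admissible, so that $b>0$. Fix $\rho\in(0,1)$, let $k=\lfloor\Delta\rfloor$ and put
$$X_i=\sqrt\rho\,Z_0+\sqrt{1-\rho}\,Z_i,\qquad i=1,\dots,k,$$
with independent standard normal $Z_j$. Let $\ell(t)=-\log\mathbb P[\max_{i\le k}X_i\le t]$. Two independent copies of this block form a vector of overlap at most $\Delta$. Hence $\ell(-\log x)+\ell(-\log y)$ is quasi-convex on $(0,e^{-b}]^2$.

Lemma 6.2 gives $\ell(b+\log4)\le\ell(b)/4$. Lemma 6.1 with $Y=Z_0/\sqrt\rho$ then gives $\ell(b)\le4/\rho$, that is,
$$\mathbb P[\max_{i\le k}X_i\le b]\ge e^{-4/\rho}.$$
On the other hand, $\max_{i\le k}X_i/\sqrt{2\log k}\to\sqrt{1-\rho}$ in probability. So $b\ge(\sqrt{1-\rho}-o(1))\sqrt{2\log\Delta}$, and $\varepsilon\le e^{-b^2/2}\le\Delta^{-(1-\rho)+o(1)}$. Since $\rho$ is arbitrary, the result follows. $\square$

**Remark 6.1:** In the last example the sources are independent and $|N_i|=k$. With $\xi=X$, $\kappa_i=1$ and a common bound $b$, condition (7) permits individual risks $k^{-1-o(1)}$. The exponent in Theorem 4.1 is therefore also optimal.

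## 7. A Potential Application

Consider a wind producer who commits to deliver $x_i\ge0$ in period $i$ and wants all commitments to be met with probability $p$:
$$\mathbb P[\omega_i\ge x_i,\ i=1,\dots,m]\ge p. \tag{14}$$
Suppose that the outputs $\omega_i$ have a common beta law with first parameter $\nu>1$. Suppose that they are linked by the autoregressive Gaussian copula $R_{ij}=\rho^{|i-j|}$, $0\le\rho<1$. The normal score $\Phi^{-1}(\mathbb P[\omega_i\ge x_i])$ tends to $+\infty$ as $x_i\downarrow0$, so it is not concave. Passing to Gaussian variables and invoking Prékopa's theorem therefore fails precisely in the region of safe commitments.

Take $\xi=-\omega$ and $g(x)=-x$. The autoregressive representation has nonnegative loadings, so the overlap is at most $(1+\rho)/(1-\rho)$. Lemma 5.7 applies with $\alpha=1$, $\chi=-1/\nu$ and any $\theta\in(1/\nu,1)$. Corollary 5.8 then provides $\bar x>0$, depending only on $\rho$ and the marginal law, such that the probability in (14) is log-concave on $[0,\bar x]^m$. On this box, maximizing a concave revenue under (14) is a convex problem for every horizon and every level.

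## 8. Conclusions and Perspectives

For the locally dependent models of sections 4 and 5, bounds on individual risks make a joint chance constraint convex at every level, however many inequalities it contains. For stationary Gaussian copulae with correlations decreasing to zero, this happens exactly under short memory. The negative half of that statement concerns convexity at all levels and does not rule out convexity at high joint levels.

We have not optimized the constants, and (11) is conservative. We proved polynomial dependence on $\Delta$ under a bound on the overlap. Under a bound on $\|R\|_\infty$ alone we proved only that a threshold independent of $m$ exists. It remains open whether polynomial dependence holds in that generality, and what the exact exponent is for normal marginals or power tails.
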